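# A sharp accuracy limit for linear observers in velocity-aided tilt estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global observer of Martin, Sarras, Hua and Hamel is linear, needs no Riccati equation, and has matrix gains that can be adapted to a velocity sensor with unequal axes. We determine how close observers of this kind can come to the Kalman filter. Gravity is modeled as a free vector with isotropic drift, the body-axes velocity noise has condition number $\kappa$, and arbitrarily fast rotations are allowed. Consider any linear observer, of any order, whose coefficients depend only on the current angular velocity. On some periodic motion, its time-averaged mean square error on the gravity vector is at least $c\,\kappa^{7/32}$ times that of the Kalman filter. Conversely, an explicit, uniformly globally exponentially convergent observer of this class is within a factor $C\kappa^{7/32}$ on every motion. The original observer loses at least $c\,\kappa^{1/4}$, whatever its gains.

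## 1 Introduction

The tilt of an accelerating vehicle can be recovered from an inertial unit aided by a body-axes velocity sensor. Observers that respect the rotational geometry converge almost globally [2,3,4]. Martin, Sarras, Hua and Hamel [1] treat gravity as an unconstrained vector instead. They obtain a linear observer that converges exponentially from every initial state, uniformly over all motions, and they suggest matrix gains for sensors with a privileged direction. The alternative is to propagate a Riccati equation, as in [5]. This raises the question of how much accuracy is lost without that equation, and whether better gains or more states can recover it.

We answer this question up to absolute constants, for the model of section 2. The *loss* of an observer is the supremum, over all motions, of the ratio of its mean square error to that of the Kalman filter. In terms of the condition number $\kappa$ of the velocity noise, the smallest losses have the following orders.

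| Observers | Time-averaged errors | Errors at each instant |
|---|---|---|
| The observer of [1], any gains | $\kappa^{1/4}$ | $\kappa^{1/4}$ |
| Linear, any order, scheduled on the current angular velocity | $\kappa^{7/32}$ | $\kappa^{1/4}$ |

The motions used for the lower bounds have angular rates that grow with $\kappa$. The bound $\kappa^{7/32}$ also applies to the linearization of nonlinear tilt observers such as those of [2,3], on yaw motions with the best and worst sensor axes horizontal.

The closest earlier comparisons we know concern randomly switching systems. Costa [6] finds the best linear Markovian filter, Costa and de Saporta [7] interpolate between it and the Kalman filter, and Sinopoli et al. [8] use constant gains to analyze filtering under packet losses. These works assume a given switching law and do not give the worst-case loss studied here. We borrow the duality between filtering and control from [9], and the loss criterion and Yao's randomization argument from competitive analysis [10].

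Section 2 sets up the model, and section 3 proves the lower bound. Section 4 constructs the matching observer, then returns to the existing ones.

## 2 The design model

### 2.1 Dynamics, measurements and observers

A *motion* is a bounded, piecewise continuous angular velocity $\omega:\mathbb R\to\mathbb R^3$. No common bound on motions is imposed. The orientation satisfies $\dot R=RS(\omega)$, where $S(\omega)x=\omega\times x$. The velocity $v$ and gravity vector $\gamma$, in body axes, obey

$$\dot v=v\times\omega+\gamma+a,\qquad \dot\gamma=\gamma\times\omega+w,\qquad v_m=v+\nu. \tag{1}$$

Here $\omega$ and the bounded specific acceleration $a$ are known exactly, and $w,\nu$ are independent Gaussian white noises. The isotropic noise $w$ stands for gyro drift. As in [1], the length of $\gamma$ is not used and the magnetometer plays no part in estimating the tilt.

By choosing the units and the body axes, we may assume that $w$ has intensity $I$ and that $\nu$ has intensity

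$$N=\operatorname{diag}(1,N_2,h^4),\qquad h^4\le N_2\le1,\qquad h:=\kappa^{-1/4}.$$

Thus $e_1$ is the worst sensor axis and $e_3$ the best. Throughout,

$$\theta:=h^{1/8},\qquad\text{so that}\qquad \theta/h=\kappa^{7/32}.$$

We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The symbols $\lesssim,\gtrsim$ hide absolute constants, and $\langle f\rangle:=\limsup_{T\to\infty}\frac1T\int_0^Tf$.

A *linear observer* is a system of any finite order

$$\dot z=A(\omega)z+B(\omega)v_m+B_a(\omega)a,\qquad \hat\gamma=C(\omega)z, \tag{2}$$

with continuous coefficients, which may depend on $N$. We require two properties:

- On each motion, the transition matrix $\Phi(t,s)$ of $A(\omega)$ decays exponentially in $t-s$.
- The observer is *exact*: without noise, its steady-state solution (started at $-\infty$) has $\hat\gamma=\gamma$.

A direct term in $v_m$ is omitted because it would give infinite variance. The class allows arbitrary scheduling of the gains on $\omega$, as well as cascades and banks of filters. It contains the observer of [1],

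$$\begin{aligned}\dot{\hat v}&=\hat v\times\omega+a+\hat\gamma-(L+K)(\hat v-v_m),\\ \dot{\hat\gamma}&=\hat\gamma\times\omega-\big(LS(\omega)-S(\omega)L+LK\big)(\hat v-v_m),\end{aligned} \tag{3}$$

where $K,L$ have positive definite symmetric parts.

Let $J(t)$ be the steady-state mean square of $\hat\gamma(t)-\gamma(t)$, and let $P(t)$ be the same quantity for the Kalman filter of (1). The two losses are

$$\rho:=\sup_\omega\frac{\langle J\rangle}{\langle P\rangle},\qquad \rho_\infty:=\sup_{\omega,t}\frac{J(t)}{P(t)},\qquad 1\le\rho\le\rho_\infty .$$

### 2.2 The dual problem

By exactness the errors do not depend on $a$, so we compute them with $a=0$. In Earth axes, $V:=Rv$, $\Gamma:=R\gamma$ and $Y:=Rv_m$ satisfy

$$\dot V=\Gamma,\qquad\dot\Gamma=Rw,\qquad Y=V+R\nu.$$

Call $X\in H^2([0,\infty);\mathbb R^{3\times3})$ *admissible* if $X(0)=I$ and $X'(0)=0$. When the terms at infinity vanish, two integrations by parts give

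$$\dot V(t)=\int_0^\infty\big(X(\tau)^T\ddot V(t-\tau)-X''(\tau)^TV(t-\tau)\big)\,d\tau. \tag{4}$$

Hence the estimate $-\int_0^\infty X''(\tau)^TY(t-\tau)\,d\tau$ of $\Gamma(t)$ has mean square error

$$\mathcal J_t(X):=\int_0^\infty\big(|X(\tau)|^2+|N^{1/2}R(t-\tau)^TX''(\tau)|^2\big)\,d\tau. \tag{5}$$

The duality theorem of [9] says here that $P(t)$ is the minimum of $\mathcal J_t$ over admissible $X$. It follows that

$$3\sqrt2\,h\le P(t)\le3\sqrt2,\qquad P(t+s)\le P(t)+3s\quad(s\ge0). \tag{6}$$

The first bounds hold because the scalar problem with cost $\int(x^2+r\,x''^2)$ has value $\sqrt2\,r^{1/4}$. For the last one, take $X=I$ on $[0,s]$.

Applying the Cauchy–Schwarz inequality to (4) also gives, for every deterministic $V\in H^2((-\infty,t])$ with bounded support,

$$|\dot V(t)|^2\le P(t)\int_{-\infty}^t\big(|\ddot V|^2+|N^{-1/2}R^TV|^2\big). \tag{7}$$

**Lemma 1.** *For a linear observer, $J(t)=\mathcal J_t(X_t)$, where $X_t$ is the admissible function with*

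$$X_t''(\tau)^T=-R(t)\,C(\omega(t))\,\Phi(t,t-\tau)\,B(\omega(t-\tau))\,R(t-\tau)^T.$$

*In particular, up to conjugation by $R(t)$, the restriction of $X_t$ to $[0,\tau]$ is determined by the function $s\mapsto\omega(t-s)$ on $[0,\tau]$.*

*Proof.* Define $X_t$ by this formula and by $X_t(0)=I$, $X_t'(0)=0$. Variation of constants gives $R(t)\hat\gamma(t)=-\int_0^\infty X_t''(\tau)^TY(t-\tau)\,d\tau$. Exactness for affine $V$ means that $\int X_t''=0$ and $\int\tau X_t''=I$. Since $X_t''$ decays exponentially, so do $X_t'$ and $X_t$, and (5) applies. ∎

Both estimators therefore steer a double integrator to the origin, in reversed time, with a cheap thrust direction that rotates. The Kalman filter knows the whole rotation in advance. A linear observer discovers it as it goes.

## 3 The lower bound

### 3.1 The motion

A *$(\delta,\alpha)$-walk*, with $\delta\ge2h$, is a motion with $\omega=0$ except during turns of duration at most $h$. The turns begin every $\delta$ units of time, are alternately about $e_1$ and $e_2$, and have angles $\pm\alpha$ with arbitrary signs.

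**Lemma 2.** *There is an absolute constant $\alpha_0\in(0,1)$ such that, if $\omega$ agrees on $[t-6\delta,t]$ with a $(\delta,\alpha)$-walk and $0<\alpha\le\alpha_0$, then*

$$P(t)\lesssim\delta+\frac{h^3}{\alpha^2\delta^2}.$$

*Proof.* Let $s_1<\dots<s_4$ be the starting times of four consecutive turns, with $s_4\in(t-2\delta,t-\delta]$. Let $n_j^-$ and $n_j^+$ be the values of $Re_3$ before and after turn $j$.

The component $n_j^-\cdot V$ is measured with noise intensity $h^4$ on $[s_j-h,s_j]$. So is $n_j^+\cdot V$ on $[s_j+h,s_j+2h]$. Fitting a straight line on each interval estimates $n_j^\pm\cdot V(s_j)$ with mean square error $O(h^3)$. Indeed, the measurement noise contributes $O(h^4/h)$, and the departure of $V$ from its tangent contributes $O(h^3)$.

We can therefore estimate the six quantities

$$n_1^-\cdot V(s_1),\qquad n_3^-\cdot V(s_3),\qquad \alpha^{-1}(n_j^+-n_j^-)\cdot V(s_j)\quad(j=1,\dots,4)$$

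with mean square errors $O(h^3/\alpha^2)$. Up to sign and $O(\alpha)$, the six directions are the columns of $R(s_1)$. Each column occurs at two times $2\delta$ apart.

Moreover $V(s_j)=V(s_1)+(j-1)\delta\,\Gamma(s_1)$, up to mean square error $O(\delta^3)$. We obtain a $6\times6$ linear system for $(V(s_1),\delta\Gamma(s_1))$, whose inverse is bounded by an absolute constant when $\alpha_0$ is small.

Solving it estimates $\Gamma(s_1)$, hence $\Gamma(t)$, with the stated error. This estimate is linear and exact for affine $V$, so its error is at least $P(t)$. ∎

Assume from now on in this section that $h$ is below a small absolute constant. Otherwise Theorem 4 below follows from $\rho_\infty\ge\rho\ge1$. Set

$$m:=\lceil h^{-3/4}\rceil,\qquad\delta:=1/m,\qquad\eta:=h^4/m.$$

We draw a motion at random on $[-1,\theta^{-2})$, making all choices independently, and repeat it periodically.

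- **Slow phase, on $[-1,0)$.** Here $\omega=0$ outside the intervals $I_j:=[-j\delta-\eta,-j\delta)$, $0\le j<m$, and $\omega$ is constant on each of them. On $I_0$ the body turns about $(1,1,1)^T$ by $0$, $2\pi/3$ or $4\pi/3$, with equal probabilities. On $I_j$, $j\ge1$, it turns by $\pm\sqrt\delta$ with a fair sign, about $e_1$ for odd $j$ and about $e_2$ for even $j$.
- **Fast phase, on $[0,\theta^{-2})$.** Here $\omega(t)=\omega_f(t+\phi)$, where $\omega_f$ is a fixed $4h$-periodic $(2h,\alpha_0)$-walk and $\phi$ is uniform on $[0,4h]$.

By Lemma 2, $P\lesssim h$ on $[12h,\theta^{-2}]$, and $P\lesssim\delta+h^3/\delta^3\lesssim h^{3/4}$ on $[-1+6\delta,-\eta]$. The two remaining gaps have length $O(\delta)$, so (6) gives $P\lesssim h^{3/4}$ there too. Since $\theta^2=h^{1/4}$, every realization satisfies

$$\langle P\rangle\lesssim h+\theta^2h^{3/4}\lesssim h. \tag{8}$$

### 3.2 Error analysis

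In this subsection $\mathbb E$ denotes expectation over the motion. We first show that the slow phase, though very informative for the Kalman filter, does not let a linear observer brake cheaply.

**Lemma 3.** *For every linear observer and every $t\in[0,\theta^{-2})$,*

$$\mathbb E[J(t)\mid\phi]\gtrsim\int_0^t|X_t(\tau)|^2d\tau+|X_t(t)|^2+|X_t'(t)|^2.$$

*Proof.* The integral is part of (5). We bound the two other terms by the contribution $Q$ of $\tau\in[t,t+1]$ to (5).

Normalize $R(0)=I$, and put $R_j:=R(-j\delta-\eta)$. Let $\mathcal F_j$ be generated by $\phi$ and the turns $0,\dots,j$. Since the signs are fair,

$$\mathbb E[R_je_1\mid\mathcal F_{j-1}]=\mu_jR_{j-1}e_1,\qquad\mu_j\in\{1,\cos\sqrt\delta\}.$$

The numbers $\mu_j$ are deterministic, and $\mu_1\cdots\mu_j\ge(1-\delta/2)^m\ge1/2$. Thus $u_j:=R_je_1/(\mu_1\cdots\mu_j)$ is a martingale with $|u_j|\le2$. Define

$$f(s):=\mathbb E\big[X_t(t+s)^Tu_{m-1}\mid\mathcal F_0\big],\qquad 0\le s\le1.$$

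For $s\in(j\delta,(j+1)\delta)$, Lemma 1 shows that $X_t(t+s)$ and $X_t''(t+s)$ are $\mathcal F_j$-measurable. We may therefore replace $u_{m-1}$ by $u_j$ in both $f(s)$ and $f''(s)$.

If $-s\notin I_j$, then $R(-s)=R_j$. Since $N_{11}=1$, this gives

$$|X_t''(t+s)^Tu_j|\le2\,|N^{1/2}R(-s)^TX_t''(t+s)|.$$

If $-s\in I_j$, the same holds with an extra factor $h^{-2}$. These intervals have total length $h^4$, so the Cauchy–Schwarz inequality yields

$$\Big(\int_0^1\big(|f|+|f''|\big)\Big)^2\lesssim\mathbb E[Q\mid\mathcal F_0].$$

Comparing $f$ with its tangent at $0$ gives $|f(0)|+|f'(0)|\lesssim\int_0^1(|f|+|f''|)$. Finally,

$$f(0)=X_t(t)^TR_0e_1,\qquad f'(0)=X_t'(t)^TR_0e_1,$$

where $R_0e_1$ is uniform on $\{e_1,e_2,e_3\}$ and $X_t(t),X_t'(t)$ depend only on $\phi$. Averaging over turn $0$ proves the claim. ∎

The observer now faces a dilemma. If it steers slowly, it wastes the fast phase. If it steers quickly, it may still be moving when it reaches the slow phase.

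**Theorem 4.** *For the model (1), every linear observer satisfies $\rho\gtrsim\kappa^{7/32}$ and $\rho_\infty\gtrsim\kappa^{1/4}$. Both bounds hold even if only periodic motions are allowed.*

*Proof.* For $\tau\le t<\theta^{-2}$, put

$$\xi(\tau):=\big(\mathbb E|X_t(\tau)|^2\big)^{1/2},\qquad\zeta(\tau):=\big(\mathbb E|X_t'(\tau)|^2\big)^{1/2}.$$

By Lemma 1 these do not depend on $t$, because $t+\phi$ is uniform modulo $4h$. Minkowski's inequality and Lemma 3 give

$$\xi(\tau)\ge\sqrt3-\int_0^\tau\zeta,\qquad \mathbb EJ(t)\gtrsim\int_0^t\xi^2+\xi(t)^2+\zeta(t)^2. \tag{9}$$

If $\int_0^\theta\zeta\ge1/2$, then $\int_0^\theta\zeta^2\ge1/(4\theta)$. Otherwise $\xi\ge1/2$ on $[0,\theta]$, so that $\mathbb EJ(t)\gtrsim\theta$ for all $t\in[\theta,\theta^{-2})$. In both cases,

$$\mathbb E\int_0^{\theta^{-2}}J(t)\,dt\gtrsim\frac1\theta.$$

The period is at most $2\theta^{-2}$, so some realization has $\langle J\rangle\gtrsim\theta$. With (8), this gives $\rho\gtrsim\theta/h=\kappa^{7/32}$.

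For the second claim, use $J\le\rho_\infty P$ in (9). This gives $\zeta^2\lesssim\rho_\infty$ and $\xi(12h)^2\lesssim\rho_\infty h$. Hence

$$\sqrt3\le\xi(12h)+\int_0^{12h}\zeta\lesssim\sqrt{\rho_\infty h}.\qquad∎$$

## 4 The observer and its analysis

### 4.1 The observer

Let $\mathcal O_k(y)$ denote the observer (3) with $K=L=kI$, fed with a signal $y$ in place of $v_m$. In Earth axes it is time-invariant, and its dual function is $x_k(\tau)I$, where $x_k(\tau):=(1+k\tau)e^{-k\tau}$.

Set $F:=h^3N^{-1}$ and $H:=I+F$. We run in cascade a slow observer, a velocity filter that relies on the good axes, and a fast observer:

$$\begin{aligned}(\hat v_0,\hat\gamma_0)&=\mathcal O_1(v_m),\\ \dot{\hat v}_1&=\hat v_1\times\omega+a+\hat\gamma_0-F(\hat v_1-v_m)-(\hat v_1-\hat v_0),\\ (\hat v_2,\hat\gamma_2)&=\mathcal O_{1/\theta}(\hat v_1).\end{aligned} \tag{10}$$

The fast estimate should be trusted only when the good axes have recently swept all directions. To measure this, let $\Psi(t,s)$ be the transition matrix of $\dot p=p\times\omega-Hp$, and put

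$$\psi(t,s):=\|\Psi(t,s)\|,\qquad G(t,s):=\det\big(I-\Psi\Psi^T\big)(t,s).$$

The singular values of $\Psi$ are at most $1$, so

$$0\le G\le1-\psi^2,\qquad 1-G\le3\psi^2. \tag{11}$$

In steady state, the estimate will be

$$R(t)\hat\gamma(t)=\int_{-\infty}^t\frac{e^{-(t-s)/\theta}}{\theta}\,R(s)\Big[G(t,s)\hat\gamma_2(s)+\big(1-G(t,s)\big)\hat\gamma_0(s)\Big]ds. \tag{12}$$

To put this in the form (2), we use the classical fact that polynomials in a transition matrix obey linear equations [11]. Let $\Sigma_1:=\Psi\Psi^T$, $\Sigma_2:=\operatorname{adj}\Sigma_1$ and $\Sigma_3:=\det\Sigma_1$. Then

$$1-G=\operatorname{tr}\Sigma_1-\operatorname{tr}\Sigma_2+\Sigma_3.$$

With $H_1:=H$ and $H_2:=(\operatorname{tr}H)I-H$, differentiation in $t$ gives

$$\dot\Sigma_i=-(S(\omega)+H_i)\Sigma_i-\Sigma_i(S(\omega)+H_i)^T\quad(i=1,2),\qquad\dot\Sigma_3=-2(\operatorname{tr}H)\Sigma_3.$$

Write $\sigma:=(\Sigma_1,\Sigma_2,\Sigma_3)\in\mathbb R^{13}$ in orthonormal coordinates. These equations read $\dot\sigma=\mathcal A(\omega)\sigma$, with initial value $\sigma_0=(I,I,1)$, and $1-G=c^T\sigma$ for a constant vector $c$. The symmetric part of $\mathcal A(\omega)$ is constant and negative definite.

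Formula (12) is then the steady-state output of

$$\begin{aligned}\dot{\hat\gamma}_3&=\hat\gamma_3\times\omega+(\hat\gamma_2-\hat\gamma_3)/\theta,\\ \dot Z&=-S(\omega)Z+Z\mathcal A(\omega)^T+\big((\hat\gamma_0-\hat\gamma_2)\sigma_0^T-Z\big)/\theta,\\ \hat\gamma&=\hat\gamma_3+Zc,\end{aligned} \tag{13}$$

where $Z\in\mathbb R^{3\times13}$. The observer (10), (13) has $6+3+6+3+39=57$ states, whatever $\kappa$, and its coefficients are affine in $\omega$.

### 4.2 Convergence analysis

We compare both $J$ and $P$ with the memory length of the velocity filter,

$$\Lambda(t):=\int_{-\infty}^t\psi(t,s)\,ds.$$

Since $I\le H\le(2/h)I$, we have $h/2\le\Lambda\le1$. Put also $\Delta_b(t):=1-\psi(t,t-b)^2$, which is nondecreasing in $b$.

**Lemma 5.** *For every motion and all $b,T>0$,*

$$\int_0^T\Delta_b(t)\,\Lambda(t-b)^2\,dt\le b+2b\int_0^T\Lambda(t)\,dt.$$

*Proof.* Submultiplicativity gives $\Lambda(t)\le b+\psi(t,t-b)\Lambda(t-b)$. Hence $\psi(t,t-b)^2\Lambda(t-b)^2\ge\Lambda(t)^2-2b\Lambda(t)$, that is,

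$$\Delta_b(t)\Lambda(t-b)^2\le\Lambda(t-b)^2-\Lambda(t)^2+2b\Lambda(t).$$

Integrate, and use $\Lambda\le1$. ∎

**Lemma 6.** *For every motion, $\langle P\rangle\gtrsim h^{3/4}\langle\Lambda\rangle$.*

*Proof.* Let $\ell:=h^{3/4}$. Fix $t$ and write $\Delta:=\Delta_\ell(t)$, so that $\Delta\ge1-e^{-2\ell}\ge\ell/2$. We first prove

$$P(t)\gtrsim\ell^2/\Delta. \tag{14}$$

If $\Delta>1/4$, this follows from $P\ge h\ge\ell^2$. Assume $\Delta\le1/4$. We shall construct a velocity signal that the sensor barely sees. All integrals in this construction are over $[t-\ell,t]$.

Choose a unit vector $p_0$ on which $\Psi(t,t-\ell)$ attains its norm, and set $p(s):=R(s)\Psi(s,t-\ell)p_0$. Then $\dot p=-RHR^Tp$, $|p|\le1$ and $|p(t)|^2=1-\Delta$. Consequently $\int p^TRHR^Tp=\Delta/2$. Since $N^{-1}\le h^{-3}H$ and $H\le(2/h)I$,

$$\int|N^{-1/2}R^Tp|^2\le\frac{\Delta}{2h^3},\qquad\int|\dot p|^2\le\frac\Delta h.$$

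Smooth $p$ by solving $h\dot q=p-q$ with $q(t-\ell)=p(t-\ell)$. Then $|q|\le1$. Squaring the identity $h\ddot q+\dot q=\dot p$ and integrating gives

$$h^2\int|\ddot q|^2+\int|\dot q|^2+h|\dot q(t)|^2\le\frac\Delta h.$$

Thus $|p(t)-q(t)|^2\le\Delta$, which implies $|q(t)|\ge(\sqrt3-1)/2$. Also,

$$\int|N^{-1/2}R^Tq|^2\le\frac{\Delta}{h^3}+\frac{2}{h^4}\int|h\dot q|^2\le\frac{3\Delta}{h^3}.$$

Let $\chi(x):=x(1+x)^2$. Take $V(s):=\ell\,\chi\big((s-t)/\ell\big)\,q(s)$ on $[t-\ell,t]$, and $V:=0$ earlier. This function is in $H^2$ and has $\dot V(t)=q(t)$. The integral in (7) is at most a constant times

$$\frac1\ell+\frac\Delta h+\frac{\ell^2\Delta}{h^3}\lesssim\frac{\Delta}{\ell^2},$$

where we used $\Delta\ge\ell/2$, $\ell^2\le h$ and $\ell^4=h^3$. This proves (14).

Finally, the Cauchy–Schwarz inequality, Lemma 5 and (14) give

$$\langle\Lambda\rangle^2\le\big\langle\Delta_\ell\,\Lambda(\cdot-\ell)^2\big\rangle\,\big\langle1/\Delta_\ell\big\rangle\lesssim\ell\langle\Lambda\rangle\cdot\ell^{-2}\langle P\rangle.\qquad∎$$

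**Theorem 7.** *Without noise, the observer (10), (13) converges globally exponentially, uniformly over all motions. For the model (1), it is a linear observer with $\rho\lesssim\kappa^{7/32}$.*

*Proof.* Consider the error variables

$$(\hat v_0-v,\hat\gamma_0-\gamma),\quad d:=\hat v_1-v,\quad(\hat v_2-v,\hat\gamma_2-\gamma),\quad\hat\gamma_3-\gamma,\quad Z.$$

Without noise they obey a block triangular linear system with constant off-diagonal blocks. The first and third diagonal blocks are constant and Hurwitz in Earth axes. The others have constant negative definite symmetric parts. This proves uniform exponential convergence and exactness.

With noise, both errors of the slow observer have mean square $O(1)$, because $N\le I$. Next,

$$\dot d=d\times\omega-Hd+F\nu+(\hat\gamma_0-\gamma)+(\hat v_0-v).$$

By Minkowski's inequality, the last two terms contribute $O(\Lambda(t)^2)$ to the mean square of $d(t)$. The term $F\nu$ contributes $O(h^3)$, because $FNF\le h^3H$ and $\int_{-\infty}^t\Psi H\Psi^Tds=I/2$. Since $\Lambda\ge h/2$, the mean square of $d(t)$ is $O(\Lambda(t)^2)$.

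The error of $\hat\gamma_2(s)$ in Earth axes is

$$-\int_0^\infty\big[x_{1/\theta}(r)\,(Rw)(s-r)+x_{1/\theta}''(r)\,(Rd)(s-r)\big]\,dr.$$

As $|x_{1/\theta}''(r)|\lesssim\theta^{-2}e^{-r/(2\theta)}$, its mean square satisfies

$$J_2(s)\lesssim\theta+\theta^{-3}\int_0^\infty e^{-r/(2\theta)}\Lambda(s-r)^2\,dr.$$

Now apply Jensen's inequality to (12). The increment $\Gamma(t)-\Gamma(t-\tau)$ has mean square $3\tau$, so (11) gives

$$J(t)\lesssim\int_0^\infty\frac{e^{-\tau/\theta}}\theta\Big[\tau+\psi(t,t-\tau)+\Delta_\tau(t)J_2(t-\tau)\Big]d\tau.$$

Insert the bound on $J_2$, put $b:=\tau+r$, and use $\Delta_\tau\le\Delta_b$. This yields

$$J(t)\lesssim\theta+\frac{\Lambda(t)}\theta+\theta^{-4}\int_0^\infty b\,e^{-b/(2\theta)}\,\Delta_b(t)\,\Lambda(t-b)^2\,db.$$

Averaging over $t$ with Lemma 5 gives $\langle J\rangle\lesssim\theta+\langle\Lambda\rangle/\theta$. By (6) and Lemma 6,

$$\frac{\langle J\rangle}{\langle P\rangle}\lesssim\frac\theta h+\frac1{\theta h^{3/4}}=2\kappa^{7/32}.\qquad∎$$

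The magnetic filter and the attitude reconstruction of [1] can be appended unchanged. Roll and pitch then remain independent of the magnetometer.

### 4.3 Gain tuning and local behavior

No tuning of (3) reaches the order of Theorem 7.

**Proposition 8.** *For all $K,L$ with positive definite symmetric parts, the observer (3) has $\rho\gtrsim\kappa^{1/4}$. If $L$ is not a multiple of $I$, then $\rho=\infty$. For $K=L=I$, it has $\rho_\infty\lesssim\kappa^{1/4}$.*

*Proof.* The last claim follows from $J\lesssim1$ and (6).

Suppose $L$ is not scalar. Choose $u$ with $D:=LS(u)-S(u)L\ne0$, and take the constant motion $\omega=\Omega u$. Following [1], use the errors $E_v:=R(\hat v-v)$ and $E_\gamma:=R(\hat\gamma-\gamma-L(\hat v-v))$. Their unforced equations are

$$\dot E_v=E_\gamma-RKR^TE_v,\qquad\dot E_\gamma=-RLR^TE_\gamma,$$

with coefficients bounded independently of $\Omega$. The response of $R(t)\hat\gamma(t)$ to $\nu(t-\tau)$ is therefore $\Omega R(t-\tau)D+O(1+\tau\Omega)$ for $\tau\le1$, with constants depending on $K,L,u$. Hence $\langle J\rangle\to\infty$ as $\Omega\to\infty$, while $P\le3\sqrt2$.

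Now suppose $L=lI$. The adjoint equation of (3) shows that $X_t$ solves

$$X''+lX'+(RK^TR^T)(t-\tau)\,(X'+lX)=0.$$

Consider a motion of period $1/i$ that rests for equal times at the 24 rotations of the cube, and spends a fraction $1/i$ of the time turning. As $i\to\infty$, each Earth component of $V$ is measured with intensity $h^4$ a third of the time. Fitting straight lines to these measurements on $[t-h,t]$ gives $P\lesssim h$ for large $i$.

Meanwhile $RK^TR^T$ averages to $kI$, where $k:=\operatorname{tr}K/3>0$. Thus $(X_t,X_t')\to(xI,x'I)$, uniformly in $t$ and locally uniformly in $\tau$, where $x(0)=1$ and $x'+lx=le^{-k\tau}$. The noise term in (5) is at least $\big((Re_1)^TX_t''Re_1\big)^2$, so

$$\liminf_{i\to\infty}\langle J\rangle\ge\int_0^\infty\big(3x^2+l^2(x'+K_{11}e^{-k\tau})^2\big)\,d\tau.$$

Put $\lambda:=lk/(l+k)$. Direct integration gives $\int x'^2=\lambda/2$ and $\int x'e^{-k\tau}=-\lambda/(2k)$. Minimizing over $K_{11}$ bounds the second term below by $l\lambda^2/2\ge\lambda^3/2$. Also $1=-2\int xx'$ implies $\int x^2\ge1/(2\lambda)$. The lower limit is therefore at least $(3/\lambda+\lambda^3)/2\ge2$, and $\rho\gtrsim1/h$. ∎

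Theorems 4 and 7 and Proposition 8 establish the table of section 1.

The lower bound also constrains the local behavior of nonlinear observers under actual gyro noise. Take $w=0$ and $|\gamma|=g$, and let $\omega_m=\omega+\nu_\omega$, with $\nu_\omega$ white, isotropic and independent of $\nu$. Call *yaw motions* the trajectories with $v=0$, $\gamma=-a=ge_2$ and $\omega$ parallel to $e_2$. On them, the best and worst sensor axes are horizontal.

**Corollary 9.** *Let $\dot z=f(z,\omega_m,a,v_m)$, $\hat\gamma=\pi(z)$, be a smooth observer on any manifold. Assume that without noise it has a smooth invariant manifold $z=\Theta(v,\gamma)$ on which $\hat\gamma=\gamma$. Assume also that its linearization along each yaw motion is exponentially stable. Then, on some periodic yaw motion, the time-averaged mean square tilt error of this linearization is $\gtrsim\kappa^{7/32}$ times that of the Kalman filter for the linearized model.*

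*Proof.* The nominal state $\Theta(0,ge_2)$ is constant, so $A:=\partial_zf$, $B:=\partial_{v_m}f$ and $C:=d\pi$ depend only on $\omega$.

Let $\delta z$ be the first-order deviation of the observer. Let $(\delta v,\delta\gamma)$ be the variation of the plant under $\delta\omega=-\nu_\omega$. This variation is horizontal and obeys (1) with $a=0$ and $w=-ge_2\times\nu_\omega$, which is isotropic in the horizontal plane.

By invariance, $y:=\delta z+d\Theta(\delta v,\delta\gamma)$ satisfies $\dot y=Ay+B(\delta v+\nu)$, and the estimation error is $C\delta z=Cy-\delta\gamma$. Invariance also makes this system exact for horizontal variations. The vertical component of $\nu$ only adds an independent error. It thus suffices to prove Theorem 4 in the horizontal plane.

To do so, take $X$ of size $2\times2$, make all turns about $e_2$, and let turn $0$ have angle $0$ or $\pi/2$ with equal probabilities. In Lemma 2, use only the four quantities attached to $s_1$ and $s_3$. The rest of section 3 is unchanged, with $\sqrt2$ in place of $\sqrt3$. ∎

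## 5 Conclusion

For the geometry-free model (1) and unrestricted rotation rates, linear observers scheduled on the current angular velocity have an optimal time-averaged loss of exact order $\kappa^{7/32}$. The observer of [1] can therefore be improved, but only by a factor of order $\kappa^{1/32}$, however many states are added. For errors compared at each instant, its scalar tuning already has the optimal order.

The observer of section 4 serves to show that the exponent is sharp. It has more states than the Kalman filter with its Riccati equation, and we have not optimized the constants. The optimal loss under a fixed bound on the angular velocity, or with accelerometer noise, is not determined here.

## References

[1] P. Martin, I. Sarras, M.-D. Hua and T. Hamel. A global exponential observer for velocity-aided attitude estimation. arXiv:1608.07450, 2016.

[2] M.-D. Hua, P. Martin and T. Hamel. Velocity-aided attitude estimation for accelerated rigid bodies. arXiv:1411.3953, 2014.

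[3] M. Benallegue, A. Benallegue, R. Cisneros and Y. Chitour. Velocity-aided IMU-based attitude estimation. arXiv:2002.10205, 2020.

[4] M. Wang and A. Tayebi. Nonlinear attitude estimation using intermittent linear velocity and vector measurements. arXiv:2109.10872, 2021.

[5] M.-D. Hua, T. Hamel and C. Samson. Riccati observers for velocity-aided attitude estimation of accelerated vehicles using coupled velocity measurements. arXiv:1703.07252, 2017.

[6] O. L. V. Costa. Linear minimum mean square error estimation for discrete-time Markovian jump linear systems. *IEEE Trans. Automat. Control*, 39(8):1685–1689, 1994.

[7] E. F. Costa and B. de Saporta. Linear minimum mean square filters for Markov jump linear systems. arXiv:1601.00772, 2016.

[8] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry. Kalman filtering with intermittent observations. *IEEE Trans. Automat. Control*, 49(9):1453–1464, 2004.

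[9] R. E. Kalman and R. S. Bucy. New results in linear filtering and prediction theory. *J. Basic Eng.*, 83:95–108, 1961.

[10] A. Borodin and R. El-Yaniv. *Online Computation and Competitive Analysis*. Cambridge University Press, 1998.

[11] R. W. Brockett. Volterra series and geometric control theory. *Automatica*, 12:167–176, 1976.
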